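# When Is Smoothness-agnostic Black-box Optimization Free? A Sharp Threshold under General Local Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cumulative regret exponents that are attainable under polynomial local smoothness when neither the smoothness function nor the near-optimality dimension is known. Li, Wang, Cheng and Song (2021) introduced this smoothness regime and asked whether a smoothness-agnostic algorithm exists. For Hölder classes, adaptation at the minimax rates is known to be impossible. We show that here it has a sharp threshold. If $\phi(h)=\nu h^{-p}(1+O(h^{-s}))$ with $0\le s\le1$, one algorithm can attain the minimax exponent for every near-optimality dimension if and only if $p^2\le s(p+3)$. For exact power laws the threshold is $p=(1+\sqrt{13})/2$. Below it, a single anytime algorithm with no input is optimal. Above it, a polynomial loss is unavoidable even when $p$ is known and $\nu$ is known to any fixed precision, although exact knowledge of $\nu$ removes the loss. These statements follow from a lower bound and a matching algorithm that extrapolates the optimal value.

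## 1 Introduction

Hierarchical bandit algorithms optimize a noisy black-box function by descending a partition of its domain. They usually take as input a function $\phi(h)$ that bounds the loss inside the optimal node at depth $h$, and most analyses assume $\phi(h)=\nu\rho^h$. Li et al. (2021) observed that objectives as simple as $1+1/\ln x$ violate this assumption. They allowed a general $\phi$ and stated a regret bound for their algorithm `VHCT` when $\phi(h)=2/h$. They asked whether that bound is optimal, and whether the input $\phi$ can be dispensed with.

The second question matters most when $\phi$ decays polynomially, because there is then no safe guess for it. Overestimating $\phi$ by one percent makes the number of near-optimal nodes exponential in $h$, so the near-optimality dimension becomes infinite. We therefore ask: **how much regret must an algorithm pay when it knows neither the smoothness nor the dimension?**

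The answer depends on how accurately the optimal value can be predicted from depths that are cheap to search. Our contributions are the following.

- We construct objectives that hide a better branch behind a very small change of the smoothness function. They give a lower bound linking the regret on an easy class to the regret on a hard one (Theorem 3.1).
- We show that this bound and the minimax bound are the only obstructions. This characterizes all continuous attainable exponent functions (Theorem 3.2).
- We deduce the exact threshold for adaptation without polynomial loss (Corollary 4.3). The case $\phi(h)=2/h$ lies below it. There the regret $n^{(d+4)/(d+5)+o(1)}$ is attainable for every dimension $d$ with no input, and the exponent cannot be improved.

**Related Works.** `HOO` (Bubeck et al., 2011), `HCT` (Azar et al., 2014) and `VHCT` need the smoothness. `POO` (Grill et al., 2015) and `StroquOOL` (Bartlett et al., 2019) do not, but their guarantees concern simple regret under exponential smoothness.

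For cumulative regret, Locatelli and Carpentier (2018) proved that minimax adaptation to Hölder smoothness is impossible, and that it becomes possible if the optimal value is given. Hadiji (2019) found all admissible exponents for Hölder classes. These two papers are the closest to ours. We follow their principle that low regret on one instance leaves room to hide a better optimum, and we use Hadiji's notion of an attained rate. Their results do not cover polynomial $\phi$ and exhibit no threshold of this kind.

Adaptation is also known for finitely many polynomial maxima (Bull, 2015), and in contextual bandits when self-similarity makes the smoothness learnable (Gur et al., 2022). In our classes $p$ is always cheap to learn, yet adaptation fails above the threshold.

## 2 Preliminaries

**Problem Formulation.** The objective is a measurable $f:[0,1)\to[0,1]$ with maximum $f^*$. At round $t$, a possibly randomized algorithm chooses $x_t$ and receives $r_t\in[0,1]$ with conditional mean $f(x_t)$. The cumulative regret is $R_n=nf^*-\sum_{t\le n}r_t$.

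**Hierarchical Partitioning.** The nodes at depth $h$ are the half-open dyadic intervals of length $2^{-h}$. We write $\mathcal N_h(\epsilon)$ for the number of these nodes on which $\sup f\ge f^*-\epsilon$.

**Smoothness and Near-optimality Dimension.** For $p>0$, $s\in[0,1]$ and $L\ge1$, let $\Phi(p,s,L)$ contain the positive functions $\phi$ such that, for some $\nu\in[1/L,L]$ and all $h\ge0$,

$$
\frac{1}{L(h+1)^{p+1}}\le\phi(h)-\phi(h+1)\le\frac{L}{(h+1)^{p+1}},
\qquad
\Big|\phi(h)-\frac{\nu}{(h+1)^p}\Big|\le\frac{L}{(h+1)^{p+s}}. \tag{1}
$$

The parameter $s$ measures how close $\phi$ is to a power law, as second-order conditions do in endpoint estimation (Hall, 1982).

For $d\ge0$, the class $\mathcal F(p,s,d,L)$ contains $f$ if there are a maximizer $x^*$ and a $\phi\in\Phi(p,s,L)$ such that, for all $h\ge0$,

$$
f\ge f^*-\phi(h)\ \text{ on the depth-}h\text{ node containing }x^*, \tag{GLS}
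$$

$$
\mathcal N_h(\phi(h))\le L(h+1)^{pd}. \tag{2}
$$

Nodes containing $x^*$ are called *optimal*. Up to the constant, (2) says $\mathcal N_h(\phi(h))\le L\phi(h)^{-d}$. For $\phi(h)=2/h$, these are the hypotheses of Li et al. (2021, Theorem 4.2). Their example $1+1/\ln x$, rescaled and extended continuously to $0$, has $(p,s,d)=(1,1,0)$. The classes grow with $d$ and shrink with $s$.

**Regret Analysis Framework.** An anytime algorithm *attains* the exponent $\theta$ at $(p,s,d)$ if, for every $L$, we have $\mathbb E R_n\le n^{\theta+o(1)}$ uniformly over $\mathcal F(p,s,d,L)$ and over reward laws.

**Additional Notations.** We write $s\wedge s'=\min\{s,s'\}$ and

$$
\kappa(p,d)=pd+p+3,\qquad \theta^*(p,d)=\frac{\kappa(p,d)}{\kappa(p,d)+p}\in(1/2,1).
$$

## 3 Limits of Smoothness-agnostic Optimization

We first explain $\kappa$ informally. Near depth $H$, consecutive resolutions differ by about $H^{-p-1}$. A better branch can start in any of $H^{pd}$ nodes on any of about $H$ levels. Inspecting one node takes $H^{2p+2}$ evaluations, each with regret $H^{-p}$. Ruling out such a branch therefore costs regret $H^\kappa$.

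A hidden branch cannot gain arbitrarily much, because the visible part of the objective and (1) determine $f^*$ to within about $H^{-p-s}$. The next theorem shows that it can gain this amount.

**Theorem 3.1 (General Lower Bound).** *Fix $p,\nu>0$, $s,s'\in[0,1]$, $d\ge0$ and $b\in(0,1/2]$, and let $\kappa=\kappa(p,d)$. There are constants $L,c>0$ and an i.i.d. additive noise law on $[-b/2,b/2]$ with the following property. For every large integer $H$, there are $f\in\mathcal F(p,s,0,L)$ and a family $(g_z)\subset\mathcal F(p,s',d,L)$ such that, for every algorithm and every $n$,*

$$
\min\{\mathbb E_fR_n,\ nH^{-p}\}\le\frac{cH^\kappa}{\ln H}
\quad\Longrightarrow\quad
\sup_z\mathbb E_{g_z}R_n\ge c\,nH^{-p-(s\wedge s')}.
$$

*If $s'=1$, every $g_z$ has smoothness function $\nu(h+1)^{-p}$. If $s=1$, then $f$ has smoothness function $(1-\varepsilon)\nu(h+1)^{-p}$, where $0<\varepsilon=O(\ln H/H)$.*

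The proof is in Appendix A. The noise range $b$ can be any small constant, so adapting to the variance does not avoid the bound.

**Theorem 3.2 (Attainable Exponents).** *Let $\theta:(0,\infty)\times[0,1]\times[0,\infty)\to(0,1]$ be continuous. One algorithm attains $\theta(p,s,d)$ at every $(p,s,d)$ if and only if, for all values of the arguments,*

$$
\theta(p,s,d)\ge\theta^*(p,d), \tag{A}
$$

$$
\theta(p,s',d')\ge1-\frac{p+(s\wedge s')}{\kappa(p,d')}\,\theta(p,s,d). \tag{B}
$$

Necessity follows from Theorem 3.1 and does not use continuity.

For (A), apply that theorem with $s=0$, $s'=1$ and $H=\lceil n^{1/(\kappa+p)}\ln n\rceil$. The premise holds through its second term, so the regret on some $g_z$ is at least $n^{\theta^*(p,d)-o(1)}$. The $g_z$ share one smoothness function, so (A) is necessary even when $\phi$ and $d$ are known.

For (B), put $\theta=\theta(p,s,d)$. The algorithm also attains $\theta$ at $(p,s,0)$. Apply Theorem 3.1 with dimension $d'$ and $H=\lceil n^{(\theta+\delta)/\kappa(p,d')}\rceil$, and then let $\delta\downarrow0$.

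The next section establishes sufficiency.

## 4 Attaining the Limits

We describe the algorithm for a large known budget $n$. Restarting with budgets $2,4,8,\dots$ makes it anytime with the same exponents. To *pull* a node is to evaluate a uniformly random point in it. The factor

$$
\Lambda=n^{1/\sqrt{\ln\ln n}}=n^{o(1)}
$$

will absorb the unknown constants.

### 4.1 The Beam Search

We begin with a pilot estimate of $p$, in the spirit of Carpentier and Valko (2015). Let $h_0=\lfloor(\log_2n)/8\rfloor$. Pull every node at depths $h_0$ and $2h_0$ for $\lceil n^{1/4}\rceil$ consecutive rounds, and let $y,y'$ be the largest empirical means at these two depths. Set

$$
\hat p=-\frac{\ln(y'-y)}{\ln h_0}
$$

if $0<y'-y<1$, and $\hat p=1$ otherwise. This takes $O(\sqrt n)$ rounds.

For $\omega\ge0$, the procedure `Beam`$(\omega)$ opens the best nodes depth by depth, as in Bartlett et al. (2019). It starts with $S_0=\{[0,1)\}$ and does the following for $h=1,2,\dots$

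1. The *candidates* are the children of the nodes in $S_{h-1}$. Pull each for $M_h=\lceil\Lambda h^{2\hat p+2}\rceil$ consecutive rounds. Let $y_h$ be the largest empirical mean.
2. Put a candidate in $S_h$ if it is among the $\lceil\Lambda h^\omega\rceil$ best (the *rank test*) and its empirical mean is at least $y_h-\Lambda h^{-\hat p}$ (the *value test*).

Each run uses fresh samples. We write $\kappa_\omega=\omega+\hat p+3=\kappa(\hat p,\omega/\hat p)$.

### 4.2 The Extrapolated Optimum

A beam with $\omega\ge pd$ keeps the optimal node, but a wide beam descends slowly. A narrower beam is faster and may lose the optimum without noticing. We use wide, shallow beams to predict the rewards that a narrow beam ought to earn.

From a run through depth $4h$, compute

$$
\widehat F=y_{4h}+\Pi\left[\frac{(y_{4h}-y_{2h})^2}{2y_{2h}-y_h-y_{4h}}\right]. \tag{3}
$$

Here $\Pi$ projects onto $[0,\Lambda h^{-\hat p}]$, and the fraction is taken to be zero if its denominator vanishes. This is Aitken's (1926) extrapolation, which also underlies the endpoint estimator of Dekkers and de Haan (1989). Its error is about $h^{-p-s}$, although the mean of every node pulled is at least of order $h^{-p}$ below $f^*$.

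### 4.3 The Algorithm

Algorithm 1 tests guesses $(\sigma,\omega)$ for $(s,pd)$. It abandons a guess whose regret exceeds the promised bound, as in regret balancing (Pacchiano et al., 2020). The reference value $Z$ comes from (3).

> **Algorithm 1: Extrapolate and Audit**
>
> **Input:** a target exponent function $\theta$.
>
> Compute $\hat p$. Let $\sigma\in[0,1]$ and $\omega\in[0,\ln\ln n]$ range over integer multiples of $1/\ln n$. Order the pairs by nondecreasing $\tau=\theta(\hat p,\sigma,\omega/\hat p)$, and perform this *trial* for each pair in turn.
>
> 1. Set $Z=0$.
> 2. For each grid value $\omega'>\omega$, in decreasing order, perform an *audit*. Set $h=\lceil n^{\tau/\kappa_{\omega'}}\rceil$, run `Beam`$(\omega')$ through depth $4h$, and then update $Z\leftarrow\max\{Z,\widehat F-\Lambda^2h^{-\hat p-\sigma}\}$.
> 3. Run `Beam`$(\omega)$ with no depth limit.
>
> End the trial as soon as the sum of $Z-r_t$ over the current run exceeds $\Lambda^4n^\tau$. If all trials end, keep pulling the root. Halt after $n$ rounds in total.

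**Theorem 4.1.** *If $\theta$ is continuous and satisfies (A) and (B), the anytime version of Algorithm 1 attains $\theta(p,s,d)$ at every $(p,s,d)$.*

The proof is in Appendices B and C. The input $\theta$ selects a trade-off and carries no information about the objective.

### 4.4 Regret Bound Examples

The following three statements are proved in Appendix D.

**Corollary 4.2 (Optimal Trade-offs).** *Fix $p$ and $s$. One algorithm attains $\theta(d)$ at $(p,s,d)$ for all $d$ if and only if there is an $m\in[\theta^*(p,0),1]$ with*

$$
\theta(d)\ge\max\Big\{m,\ \theta^*(p,d),\ 1-\frac{m(p+s)}{\kappa(p,d)}\Big\}\quad\text{for all }d\ge0.
$$

Choosing $m=\theta^*(p,d)$ shows that $\theta^*(p,d)$ is the minimax exponent at $(p,s,d)$.

**Corollary 4.3 (Threshold).** *Fix $p$ and $s$. One algorithm attains $\theta^*(p,d)$ at $(p,s,d)$ for all $d$ if and only if*

$$
p^2\le s(p+3). \tag{4}
$$

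*Moreover, a single algorithm with no input does so for all $(p,s)$ satisfying (4). The same algorithm attains an exponent below one at every $(p,s,d)$ with $s>0$.*

**Proposition 4.4 (Exactly Known Smoothness).** *An algorithm that is given $\phi$, but not $d$, can attain $\theta^*(p,d)$ at every $(p,s,d)$.*

**Exact power laws.** For $s=1$, condition (4) reads $p\le(1+\sqrt{13})/2\approx2.303$. With $s=s'=1$, Theorem 3.1 uses only two exact power laws, whose constants have a ratio tending to one. Above the threshold, adaptation is therefore impossible even if $p$ is known and $\nu$ lies in a known interval of arbitrarily small positive length. By Proposition 4.4, it is possible when that interval is a point.

For example, $p=3$ gives $\theta^*=1-1/(d+3)$. An algorithm that is optimal at $d=0$ has exponent at least $1-8/(9d+18)$ at dimension $d$. This exceeds $\theta^*$ exactly when $d>6$.

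**No second-order control.** For $s=0$, condition (4) fails for every $p$. Knowing $\phi$ and its increments up to constant factors is never enough.

**The case $\phi(h)=2/h$.** Here $\theta^*=(d+4)/(d+5)$, while Li et al. (2021, Theorem 4.2) state the exponent $(2d+2)/(2d+3)$. For $d>2$, Corollary 4.3 improves their exponent without using $\phi$.

For $d<2$, their bound cannot hold uniformly over the class, for any algorithm. Indeed, with $p=s'=1$ and $\nu=2$, our $g_z$ satisfy (GLS) with $2/h$, and $\mathcal N_h(2/h)\le2\mathcal N_{h-1}(2/h)\le2Lh^d$. The discrepancy arises because their proof counts $3\phi(h)$-optimal nodes, whereas the hypothesis bounds only the $\phi(h)$-optimal ones.

## 5 Conclusions

Under polynomial local smoothness, an algorithm can predict the optimal value more accurately than it can approach it. Adaptation is free exactly when this advantage lets the regret budget of the easiest class pay for checking all the harder ones. That is the content of $p^2\le s(p+3)$.

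Our results concern exponents at a fixed noise level. The factor $\Lambda^{O(1)}$ in the upper bound is subpolynomial but large, and we make no claim about practical performance. It remains open (1) whether this factor can be made polylogarithmic, and (2) how the threshold moves when the noise variance vanishes with $n$.

## A Proof of the General Lower Bound in Theorem 3.1

Constants in this appendix depend only on the fixed parameters, and $H$ is sufficiently large.

### A.1 The Two Smoothness Functions

Put $w=pd$, $u(h)=(h+1)^{-p}$ and $\bar u(h)=\min\{u(h),u(3H)\}$. Define

$$
k=\lfloor w\log_2H\rfloor,\quad K=k+\tfrac12,\quad \varepsilon=\frac{(p+1)K}{H},\quad
a=\frac{H^{-s}-H^{-1}}2,\quad a'=\frac{H^{-s'}-H^{-1}}2,
$$

$$
\psi=\nu(1-\varepsilon)(u-a\bar u),\qquad \phi=\nu(u+a'\bar u),
$$

$$
\Delta=\nu KH^{-p-1}+\nu\big((1-\varepsilon)a+a'\big)u(3H).
$$

Then $\Delta\to0$, and $\Delta\ge c_1H^{-p-(s\wedge s')}$ for a constant $c_1>0$.

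The increments of $\psi$ and $\phi$ are within constant factors of those of $u$. Also,

$$
u+a'\bar u=(1+a')u-a'\big(u-u(3H)\big)_+.
$$

The last term vanishes for $h\ge3H$. For $h<3H$, its size is at most $H^{-s'}u(h)\le3(h+1)^{-p-s'}$. The same calculation applies to $\psi$. Hence $\psi\in\Phi(p,s,L)$ and $\phi\in\Phi(p,s',L)$, with $L$ independent of $H$. They have the stated forms when $s=1$ and $s'=1$, respectively.

Let $D(h,j)=\phi(j)-\psi(h)-\Delta$. Since $\bar u\le u(3H)$,

$$
D(h,j)\le\nu\big[u(j)-(1-\varepsilon)u(h)-KH^{-p-1}\big], \tag{5}
$$

with equality when $h,j\le3H$. Write $t=(h+1)/H$. The right side of (5) is nonnegative exactly when

$$
j-h\le\lambda(h):=tH\Big(\Big[1-\frac KH(p+1-t^p)\Big]^{-1/p}-1\Big).
$$

If $t^p\ge p+1$, then $\lambda(h)\le0$. Otherwise, uniformly in $h$,

$$
\lambda(h)=K\chi(t)\big(1+O(K/H)\big),\qquad \chi(t)=\frac{t(p+1-t^p)}p.
$$

The function $\chi$ has maximum $\chi(1)=1$, with $\chi'(1)=0$, and $\chi(t)\le(p+1)t/p$. Set

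$$
I=\{h:H\le h+1\le H+H/\ln H\},\qquad A=2(p+1)/p.
$$

Since $K=O(\ln H)$, we have $\lambda\le K+o(1)$ everywhere and $\lambda=K+o(1)$ on $I$. Also $\lambda(h)\ge0$ for $h\le\max I$. As $j-h$ is an integer, we obtain

$$
D(h,j)\ge0\ \Longrightarrow\ j-h\le\min\{k,\ AK(h+1)/H\}, \tag{6}
$$

$$
D(h,h+k)\ge0\quad(h\in I),\qquad D(j,j)\ge0\quad(j\le\max I). \tag{7}
$$

### A.2 The Objectives

Let $\ell(x,z)$ be the largest depth at which $x$ and $z$ share a node, with $\ell(z,z)=\infty$ and $\psi(\infty)=\phi(\infty)=0$. The set $Q_h=[2^{-h-1},2^{-h})$ is a node of depth $h+1$, on which $\ell(x,0)=h$. For $h\in I$ and $z\in Q_h$, let $v_z$ be the node of depth $h+k+1$ containing $z$. Define

$$
f(x)=\tfrac12-\psi(\ell(x,0)),\qquad
g_z(x)=\begin{cases}\tfrac12+\Delta-\phi(\ell(x,z)),&x\in v_z,\\ f(x),&x\notin v_z.\end{cases}
$$

The function $f$ satisfies (GLS) with $\psi$, and has $\mathcal N_j(\psi(j))=1$. The function $g_z$ has maximum $g^*=\frac12+\Delta$, attained only at $z$.

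**Local smoothness of $g_z$.** It suffices to show $g_z(x)\ge g^*-\phi(j)$ for $j=\ell(x,z)$.

- On $v_z$, equality holds.
- On $Q_h\setminus v_z$, we have $j\le h+k$, and the claim follows from $D(h,h+k)\ge0$.
- Outside $Q_h$, we have $j\le h$ and $\ell(x,0)\ge j$, and the claim follows from $D(j,j)\ge0$.

**Near-optimal nodes of $g_z$.** Suppose $g_z(x)\ge g^*-\phi(j)$. If $x\in v_z$, then $x$ lies in the depth-$j$ node of $z$. Otherwise, let $i=\ell(x,0)$. Either $i\ge j$, or $i<j$ and $D(i,j)\ge0$. By (6), in both cases

$$
j-i\le m_j:=\min\{k,Ky/H\},\qquad\text{where }y=A(j+1)\ge2.
$$

Such points occupy at most $2^{m_j}$ nodes of depth $j$.

If $y\ge H$, then $m_j\le k\le w\log_2y$. If $y<H$, then $(\log_2H)/H\le(\log_2y)/y$, so $m_j\le\frac12+w\log_2y$. Since $g_z$ attains its supremum on each node,

$$
\mathcal N_j(\phi(j))\le1+\sqrt2A^w(j+1)^w.
$$

Finally, replace $f$ and $g_z$ by their maxima with $1/4$. This preserves (GLS) and changes nothing on $Q=\bigcup_{h\in I}Q_h$. It affects the counts only at depths where $\phi(j)\ge1/4$ or $\psi(j)\ge1/4$. These depths are bounded, so enlarging $L$ covers them. The objectives now lie in the required classes and take values in $[1/4,3/4]$.

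### A.3 The Information Bound

Take the noise density $q(y)=(2/b)\cos^2(\pi y/b)$ on $[-b/2,b/2]$. All rewards then lie in $[0,1]$. The next lemma is a variant of standard Hellinger bounds for adaptive experiments (see Foster et al., 2021).

**Lemma A.1.** *For objectives $f,g$ and any statistic $Y\in[0,1]$ of the $n$ rounds,*

$$
\mathbb E_gY\le\mathbb E_fY+\frac14+\frac{16\pi^2}{b^2}\,\mathbb E_f\sum_{t\le n}(f-g)^2(x_t).
$$

**Proof.** By conditioning on its random seed, we may assume that the algorithm is deterministic. The function $\sqrt q$ is absolutely continuous, with $\|(\sqrt q)'\|_2^2=\pi^2/b^2$. The two reward laws at $x_t$ therefore have Hellinger affinity at least $1-c_t$, where $c_t=\pi^2(f-g)^2(x_t)/(2b^2)$.

Stop the experiment just before observing $r_t$ if $c_1+\dots+c_t>1/32$. From any history with unused allowance $\eta$, the two laws of the remaining stopped record have affinity at least $1-\eta$. This follows by backward induction: the affinity is $1$ on stopping, and otherwise at least $(1-c_t)(1-\eta+c_t)\ge1-\eta$. The two stopped records thus have total variation distance at most $\sqrt{2/32}=1/4$.

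Apply this to the statistic that equals $1$ after an early stop and $Y$ otherwise. We get

$$
\mathbb E_gY\le\mathbb E_fY+\tfrac14+\mathbb P_f\Big(\sum_tc_t>\tfrac1{32}\Big).
$$

Markov's inequality finishes the proof. $\square$

Draw $h$ uniformly from $I$, and then $z$ uniformly from $Q_h$. If $\ell(x,z)=h+k+1+i$ with $i\ge0$, then (6), (7) and (1) give

$$
0<g_z(x)-f(x)=-D(h,h+k+1+i)\le\phi(h+k)-\phi(h+k+1+i)\le L(i+1)H^{-p-1}.
$$

For fixed $x\in Q$, this event has probability $|I|^{-1}2^{-k-i-1}$. Summing over $i$, and using $|I|\ge H/\ln H$ and $2^k\ge H^w/2$, we find

$$
\mathbb E_z(g_z-f)^2(x)\le C_1H^{-\kappa-p}(\ln H)\,\mathbb 1\{x\in Q\}. \tag{8}
$$

Under $f$, each evaluation in $Q$ has expected regret at least $\psi(2H)\ge c_2H^{-p}$. So the number $N$ of these evaluations satisfies

$$
\mathbb E_fN\le C_2H^p\min\{\mathbb E_fR_n,\ nH^{-p}\}.
$$

Let $Y_z$ be the fraction of rounds spent in $v_z$. Then $\mathbb E_z\mathbb E_fY_z\le1/|I|\le1/4$. Apply Lemma A.1 to $f$, $g_z$ and $Y_z$, and average over $z$. Under the premise of the theorem with $c$ small enough, (8) bounds the averaged last term by $1/4$. Hence $\mathbb E_z\mathbb E_{g_z}Y_z\le3/4$.

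Outside $v_z$ we have $g_z\le g^*-\Delta$. Therefore $\sup_z\mathbb E_{g_z}R_n\ge n\Delta/4$, which proves the theorem. $\square$

## B Notations and Useful Lemmas

Fix $(p,s,d,L)$ and $f\in\mathcal F(p,s,d,L)$, with its $\phi$ and $\nu$, and let $w=pd$. All asymptotic notation below is uniform over this class and over $\omega$.

Let $\mu(v)$ be the average of $f$ on a node $v$, and call $f^*-\mu(v)$ its *gap*. The *cost* of a set of rounds is the sum of the gaps of the nodes $v_t$ pulled in them. The expected total cost is $\mathbb ER_n$.

By the Azuma–Hoeffding inequality, with probability at least $1-2n^{-2}$,

$$
\Big|\sum_{t\in J}\big(r_t-\mu(v_t)\big)\Big|\le\sqrt{2|J|\ln n}\quad\text{for every interval }J\subset\{1,\dots,n\}. \tag{9}
$$

The complementary event contributes at most $2/n$ to $\mathbb ER_n$. From now on we assume (9) and take $n$ large. The empirical means at depth $h$ of a beam then have error at most $e_h=\sqrt{2\ln n/M_h}$.

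**Lemma B.1.** *For $h\ge2$, the smallest gap at depth $h$ is $\phi(h)+O(h^{-p-1}\ln h)$.*

**Proof.** The optimal node has gap at most $\phi(h)$. For the other direction, let $j=\lceil(w+1)\log_2h\rceil$. Any node at depth $h$ has $2^j\ge h^{w+1}$ descendants at depth $h+j$. By (2), all but $O(h^w)$ of them have gap at least $\phi(h+j)$. Its own gap is therefore at least $(1-O(1/h))\phi(h+j)$. By (1), this is at least $\phi(h)-O(jh^{-p-1})$. $\square$

**Lemma B.2.** *We have $\hat p=p+O(1/\ln\ln n)$. Uniformly for $1\le h\le n$, we have $h^{|\hat p-p|}\le\Lambda^{o(1)}$ and*

$$
\phi(h)+2e_h\le\phi(h-1)\le\Lambda h^{-\hat p}. \tag{10}
$$

**Proof.** The pilot's empirical means have error $O(n^{-1/8}\sqrt{\ln n})$. Lemma B.1 and (1) give

$$
y'-y=\phi(h_0)-\phi(2h_0)+O(h_0^{-p-1}\ln h_0)=\Theta(h_0^{-p}).
$$

This proves the first claim. The second follows because $\ln n/\ln\ln n=o(\ln\Lambda)$. Consequently $e_h\le\Lambda^{-1/2+o(1)}h^{-p-1}$. Since $\phi(h-1)-\phi(h)\ge h^{-p-1}/L$ and $\phi(h-1)\le2Lh^{-p}$, we obtain (10). $\square$

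Call a run *sound* at depth $h$ if $y_h\ge f^*-\phi(h)-e_h$. This holds whenever the optimal node is a candidate.

**Lemma B.3.** *An optimal candidate always passes the value test. If $\omega\ge w$, then `Beam`$(\omega)$ keeps the optimal node at every completed depth. In that case, for completed depths $h\ge2$,*

$$
y_h=f^*-\nu h^{-p}+O(h^{-p-s}\ln h). \tag{11}
$$

**Proof.** An optimal candidate has empirical mean at least $f^*-\phi(h)-e_h$, while $y_h\le f^*+e_h$. By (10), it passes the value test.

Any candidate with at least as large an empirical mean has gap at most $\phi(h)+2e_h\le\phi(h-1)$. Its parent is thus counted by $\mathcal N_{h-1}(\phi(h-1))$, and there are at most $2Lh^w$ such candidates. If $\omega\ge w$, this number is at most $\Lambda h^\omega$, so the optimal candidate also passes the rank test. Induction on $h$ proves the second claim.

Finally, (11) follows from soundness, Lemma B.1, (1) and $e_h=O(h^{-p-1})$. $\square$

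**Lemma B.4.** *Suppose a run of `Beam`$(\omega)$ is sound at every depth after which it continues. For every $H\ge1$, its cost at depths up to $H$ is $O(\Lambda^3H^{\kappa_\omega})$. Its total cost is $O\big(\Lambda^3n^{\kappa_\omega/(\kappa_\omega+\hat p)}\big)$.*

**Proof.** By the value test and (10), a node kept at a sound depth $h$ has gap at most $2\Lambda h^{-\hat p}$. The gaps of its two children are nonnegative and average to its own, so each is at most twice as large. Every pull at depth $h$ therefore costs $O(\Lambda h^{-\hat p})$. For $h=1$ this is trivial.

There are at most $8\Lambda^2h^{\omega+2\hat p+2}$ pulls at depth $h$, so that depth costs $O(\Lambda^3h^{\kappa_\omega-1})$. Summing gives the first claim. Depths beyond $H$ cost $O(\Lambda nH^{-\hat p})$ in total, and $H=n^{1/(\kappa_\omega+\hat p)}$ gives the second claim. $\square$

**Lemma B.5.** *If $\omega\ge w$, $h\ge\ln n$, and a run of `Beam`$(\omega)$ completes depth $4h$, then $|\widehat F-f^*|\le\Lambda^2h^{-\hat p-s}$.*

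**Proof.** If $s=0$, then $|y_{4h}-f^*|=O(h^{-p}\ln h)$ by (11), and the correction in (3) is at most $\Lambda h^{-\hat p}$. Lemma B.2 gives the claim.

If $s>0$, put $V=\nu h^{-p}$, $\rho=2^{-p}$ and $\delta=h^{-s}\ln h=o(1)$. By (11),

$$
y_{4h}-y_{2h}=V\big(\rho(1-\rho)+O(\delta)\big),\qquad
2y_{2h}-y_h-y_{4h}=V\big((1-\rho)^2+O(\delta)\big).
$$

The fraction in (3) is thus $V(\rho^2+O(\delta))$, and the projection leaves it unchanged. Since $y_{4h}=f^*-V(\rho^2+O(\delta))$, we get $|\widehat F-f^*|=O(h^{-p-s}\ln h)$. Lemma B.2 again gives the claim. $\square$

## C Proof of Theorem 4.1

Round $s$ down to a grid value $\sigma_*$, and $w$ up to a grid value $\omega_*$. By continuity and Lemma B.2,

$$
\tau_*:=\theta(\hat p,\sigma_*,\omega_*/\hat p)=\theta(p,s,d)+o(1).
$$

Call a run *wide* if its parameter is at least $\omega_*$, and *narrow* otherwise. By (A), every trial has $\tau>1/2$. Every grid value has $\kappa_{\omega'}=O(\ln\ln n)$. Hence all audits have $h\ge\ln n$, and Lemma B.5 applies to every completed wide audit.

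**Wide runs are cheap.** Wide runs are sound by Lemma B.3. By Lemma B.4, a wide audit costs

$$
O\big(\Lambda^3(4h)^{\kappa_{\omega'}}\big)=O\big(\Lambda^38^{\kappa_{\omega'}}n^\tau\big)\le\Lambda^{3+o(1)}n^\tau.
$$

A wide run in step 3 obeys the same bound, because (A) gives $\tau\ge\kappa_\omega/(\kappa_\omega+\hat p)$.

**The trial $(\sigma_*,\omega_*)$ is never abandoned.** All of its runs are wide. Since $\sigma_*\le s$, Lemma B.5 gives $Z\le f^*$ throughout. By (9), each monitored sum is at most

$$
\Lambda^{3+o(1)}n^{\tau_*}+\sqrt{2n\ln n}<\Lambda^4n^{\tau_*}.
$$

Consequently, only trials with $\tau\le\tau_*$ are ever started.

**Narrow runs are stopped in time.** Consider a narrow run in a trial $(\sigma,\omega)$. Then $\omega<\omega_*$, so this trial has already completed its audit with parameter $\omega_*$. That audit used $h\ge n^{\tau/\kappa_{\omega_*}}$. By Lemma B.5 and $\sigma_*\le s$,

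$$
n(f^*-Z)\le2\Lambda^2nh^{-\hat p-(\sigma\wedge\sigma_*)}
\le2\Lambda^2n^{1-\tau(\hat p+(\sigma\wedge\sigma_*))/\kappa_{\omega_*}}
\le2\Lambda^2n^{\tau_*}.
$$

The last step is (B) for the triples $(\hat p,\sigma,\omega/\hat p)$ and $(\hat p,\sigma_*,\omega_*/\hat p)$.

Before the last round of the run, the monitored sum is at most $\Lambda^4n^\tau$. Write each gap as $(f^*-Z)+(Z-r_t)+(r_t-\mu(v_t))$. By (9), the run costs at most

$$
2\Lambda^2n^{\tau_*}+\Lambda^4n^\tau+\sqrt{2n\ln n}+1=O(\Lambda^4n^{\tau_*}).
$$

There are $O(\ln^4n)$ runs, and the pilot costs $O(\sqrt n)$. The total cost is therefore at most $\Lambda^5n^{\tau_*}=n^{\theta(p,s,d)+o(1)}$. Summing over the doubling budgets proves Theorem 4.1 and completes the proof of Theorem 3.2. $\square$

## D Proofs for Section 4.4

### D.1 Corollaries 4.2 and 4.3

Let $m=m(p)\in(0,1]$ and $\sigma=\sigma(p)\in[0,1]$ be continuous, and set

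$$
\theta(p,s,d)=\min\left\{1,\ \max\left\{\theta^*(p,d),\ \frac{m(p+\sigma)}{p+(\sigma\wedge s)},\ 1-\frac{m(p+(\sigma\wedge s))}{\kappa(p,d)}\right\}\right\}. \tag{12}
$$

This function is continuous and satisfies (A). We check (B).

If $\theta(p,s,d)=1$, the right side of (B) is at most $1-p/\kappa(p,d')\le\theta^*(p,d')$. Otherwise, $\theta(p,s,d)$ is at least the middle term of the maximum. We also have

$$
(p+\sigma)\big(p+(s\wedge s')\big)\ge\big(p+(\sigma\wedge s)\big)\big(p+(\sigma\wedge s')\big).
$$

The right side of (B) is therefore at most $1-m(p+(\sigma\wedge s'))/\kappa(p,d')$, which is at most $\theta(p,s',d')$. So (12) is attainable.

**Proof of Corollary 4.2.** For sufficiency, use (12) with constant $m$ and with $\sigma$ equal to the given $s$. For necessity, let $m=\min\{1,\inf_d\theta(d)\}$. The classes grow with $d$, so the algorithm attains $m$ at $(p,s,0)$. The necessity of (A) and (B) now gives $m\ge\theta^*(p,0)$ and the stated inequality. $\square$

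**Proof of Corollary 4.3.** For $\theta(d)=\theta^*(p,d)$, the only possible choice in Corollary 4.2 is

$$
m=\theta^*(p,0)=\frac{p+3}{2p+3}.
$$

The third term in that corollary is at most $\theta^*(p,d)$ exactly when $m(p+s)\ge p\,\theta^*(p,d)$. As $d\to\infty$, $\theta^*(p,d)$ increases to $1$. The condition thus holds for all $d$ exactly when $m(p+s)\ge p$, which rearranges to (4).

For the algorithm with no input, use (12) with this $m(p)$ and $\sigma(p)=\min\{1,p^2/(p+3)\}$. Under (4), we have $\sigma\le s$ and $m(p+\sigma)=p$, so (12) equals $\theta^*(p,d)$. In general $m(p+\sigma)\le p$, so all three terms of the maximum are below one when $s>0$. $\square$

### D.2 Proposition 4.4

**Proof.** Compute $\hat p$, and run `Beam`$(\omega)$ for the grid values of $\omega$ in increasing order. At depth $j$, let $\beta_j$ be $\phi(j)+e_j$ plus the largest empirical mean of a candidate that fails the rank test. Put $\beta_j=-\infty$ if none fails. Abandon the run after depth $h$ if

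$$
y_h+\phi(h)+e_h<\max_{j<h}\beta_j.
$$

We claim that a run that continues after depth $h$ is sound there. This is clear if the optimal node is a candidate at depth $h$. Otherwise, by Lemma B.3, the optimal node failed the rank test at some depth $j<h$. Then $\beta_j\ge f^*$, and continuing implies soundness. So Lemma B.4 applies to every run.

Now let $\omega=\omega_*$. At depth $j$, at most $2Lh^w|_{h=j}\le\Lambda j^{\omega_*}$ candidates have gap at most $\phi(j-1)$. Any candidate that fails the rank test therefore has empirical mean at most $f^*-\phi(j-1)+e_j$. By (10), $\beta_j\le f^*$. This run is always sound by Lemma B.3, so it is never abandoned.

Only the $O(\ln n)$ runs with $\omega\le\omega_*$ can occur. By Lemma B.4, their total cost is at most $n^{\theta^*(p,d)+o(1)}$. $\square$
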